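# A SHORT PROOF THAT PAIRED CODED AND UNCODED DIFFRACTION DATA REDUCE TO PROJECTION DATA

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In a noiseless, discrete model of 3D phase retrieval, Fannjiang showed that an uncoded and a randomly coded diffraction pattern almost surely determine the Rytov exit wave of a given object in a given direction. The mask has independent, continuously distributed phases and the projections obey a support condition. We give a one-page proof that uses no irreducibility theorem and no analysis of shifted or twin images. The uncoded pattern leaves finitely many candidates up to a constant phase, and one coded intensity eliminates the wrong ones. Under the Born approximation the same proof determines, up to a constant phase, any given projection with at least three nonzero pixels.

A second short argument shows that, under the Rytov approximation, the coded pattern alone is enough if the projections vanish on the edge of the window.

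## 1. INTRODUCTION

Lensless imaging with X-rays or electrons records the far-field intensity of the wave that leaves a particle. The phase is lost and, in single-particle experiments, so are the particle's orientation and position. Projections are easier to classify and align than diffraction patterns, so it is useful to know when each snapshot can be converted into a projection on its own.

Fannjiang [7] (see also [8]) considers a beam splitter that produces two copies of the exit wave, one of which passes through a random phase mask. The main reduction theorem [7, Theorem 6.1] says that, in a discrete model with a support condition, the two patterns almost surely determine the exit wave $e^{i\kappa f^*_{\mathbf t}}$ of a given object $f$. Here $f^*_{\mathbf t}$ is the projection in the direction $\mathbf t$ and $\kappa$ is the wavenumber. This turns 3D phase retrieval into projection tomography with wrapped phases.

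The proof in [7] starts from the coded pattern. It invokes the theorem of [6], proved with algebraic geometry, that a randomly masked array with non-collinear support almost surely has an irreducible $z$-transform, up to a monomial. The surviving competitors are shifts and twin images of the masked wave. They depend on the mask, and are excluded through a case analysis of sums involving four mask phases per term. The earlier two-pattern theorem [6, Theorem 6] also rests on irreducibility. The combination of a coded and a plain pattern is studied in [5] as well.

We use the two patterns in the opposite order. Up to a constant phase, the uncoded pattern leaves a finite list of candidates, because a nonzero polynomial in one variable has finitely many monic divisors. *This list does not depend on the mask.* It therefore suffices to eliminate one fixed wrong candidate, which comes down to the fact that a line meets a circle in at most two points. We never need to know what the candidates look like.

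The ingredients have precedents. The finiteness of the list is classical [2, 4], and flattening a 2D phase problem into a 1D one is used by Kogan, Eldar and Oron [12]. Beinert and Plonka [3] and the authors of [12] prune the list with one additional datum, for almost every signal. Jaganathan, Eldar and Hassibi [11, Section 3] report that two generic masks identify most signals. Such statements do not cover a prescribed exit wave; indeed, the exit waves allowed by the support condition form a null set. Here the pruning is done by the randomness of the mask, with the object held fixed as in [6].

Section 2 describes the model. Sections 3 and 4 state the reduction under the Rytov and Born approximations, and Appendix A proves both from first principles. Section 5 and Appendix B, which the main proof does not use, treat measurements without a beam splitter. Section 6 discusses the scope of the results.

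## 2. DISCRETE SET-UP

We work in the model of [7]. Write $\mathbb Z_m=\{-\lfloor m/2\rfloor,\dots,\lceil m/2\rceil-1\}$. Let $n\ge2$ and $p=2n-1$, and let $O_n$ be the set of complex functions supported in $\mathbb Z_n^3$. An *array* is a complex function on the window $W=\mathbb Z_p^2$.

**2.1. Projections.** Following [1], the projection of $f\in O_n$ in the direction $\mathbf t=(1,\alpha,\beta)$ is the array

$$
f_{\mathbf t}(\mathbf n)=\sum_{(j,k,l)\in\mathbb Z_n^3} f(j,k,l)\,D_p(\alpha j+n_1-k)\,D_p(\beta j+n_2-l),
\qquad D_p(s)=\frac1p\sum_{m\in\mathbb Z_p}e^{2\pi i ms/p}.
\tag{1}
$$

The other directions are obtained by permuting the axes. Along a coordinate axis the projection is an ordinary sum.

The position of the particle is unknown, so a snapshot sees a translate $f^*_{\mathbf t}$ of $f_{\mathbf t}$. The model [7, (37)] requires

$$
f^*_{\mathbf t}(\mathbf n)=f_{\mathbf t}(\mathbf n+\mathbf l_{\mathbf t}),\qquad \operatorname{supp}f^*_{\mathbf t}\subseteq\mathbb Z_n^2,
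\tag{2}
$$

and likewise for any competing object $g$. The wave to be measured is the array $e^{i\kappa f^*_{\mathbf t}}$ under the Rytov approximation and $f^*_{\mathbf t}$ under the dark-field Born approximation.

**2.2. Diffraction patterns.** For an array $u$ put

$$
\mathcal Fu(\mathbf w)=\sum_{\mathbf n\in W}u(\mathbf n)e^{-2\pi i\,\mathbf n\cdot\mathbf w},\qquad \mathbf w\in\mathbb R^2 .
$$

The *uncoded pattern* of $u$ is $|\mathcal Fu|^2$. It is a trigonometric polynomial with frequencies in $\mathbb Z_{2p-1}^2$, so it is determined by its samples on the grid $\mathbb Z_{2p-1}^2/(2p-1)$. Equality of patterns will mean equality for all $\mathbf w$.

A *random phase mask* is an array $\mu(\mathbf n)=e^{i\phi(\mathbf n)}$ whose phases $\phi(\mathbf n)$ are independent real random variables without atoms. The entries $\mu(\mathbf n)$ are then independent and have no atoms either. The *coded pattern* of $u$ is $|\mathcal F(\mu\odot u)|^2$, where $\odot$ is the entrywise product.

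Both reductions with a beam splitter follow from one statement about arrays, proved in Appendix A.

**Proposition 2.1.** *Fix an array $u$ with at least three nonzero entries and let $\mu$ be a random phase mask. Almost surely, every array $v$ satisfying*

$$
|\mathcal Fv|=|\mathcal Fu|\qquad\text{and}\qquad |\mathcal F(\mu\odot v)(0)|=|\mathcal F(\mu\odot u)(0)|
\tag{3}
$$

*equals $e^{i\theta}u$ for some $\theta\in\mathbb R$.*

Here and below, one null set of masks serves for all competitors. In particular, the competitor may depend on the mask.

## 3. REDUCTION WITH A BEAM SPLITTER

The following is [7, Theorem 6.1], with the support condition weakened to what the proof uses.

**Theorem 3.1.** *Fix $f\in O_n$, a direction $\mathbf t$ and a translate $f^*_{\mathbf t}$, and let $\mu$ be a random phase mask. Almost surely the following holds for every $g\in O_n$. If $f^*_{\mathbf t}$ and $g^*_{\mathbf t}$ vanish at a common pixel of $W$, as they always do under (2), and if*

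$$
|\mathcal F(e^{i\kappa g^*_{\mathbf t}})|^2=|\mathcal F(e^{i\kappa f^*_{\mathbf t}})|^2,
\tag{4}
$$

$$
|\mathcal F(\mu\odot e^{i\kappa g^*_{\mathbf t}})|^2=|\mathcal F(\mu\odot e^{i\kappa f^*_{\mathbf t}})|^2,
\tag{5}
$$

*then $e^{i\kappa g^*_{\mathbf t}}=e^{i\kappa f^*_{\mathbf t}}$.*

Under (2), the corner $(n-1,n-1)$ is such a pixel. As in [7], the support condition serves only to fix the constant phase, which neither pattern detects. Appendix A contains the proof.

A countable union of null sets is null, which gives the tomographic form of the theorem.

**Corollary 3.2.** *Let $\mathcal T$ be a finite or countable set of directions. For fixed $f$ and fixed translates, the implication in Theorem 3.1 almost surely holds for all $\mathbf t\in\mathcal T$ at once.*

For $n\ge 3$ and under (2), Theorem 5.1 below extends this to uncountable $\mathcal T$.

## 4. REDUCTION UNDER THE BORN APPROXIMATION

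A support that is not contained in a line has at least three points. The next result, also proved in Appendix A, therefore contains [7, Theorem 7.1].

**Theorem 4.1.** *Fix $f\in O_n$, a direction $\mathbf t$ and a translate $f^*_{\mathbf t}$ with at least three nonzero pixels, and let $\mu$ be a random phase mask. Almost surely, every $g\in O_n$ with*

$$
|\mathcal F g^*_{\mathbf t}|^2=|\mathcal F f^*_{\mathbf t}|^2,\qquad
|\mathcal F(\mu\odot g^*_{\mathbf t})|^2=|\mathcal F(\mu\odot f^*_{\mathbf t})|^2
$$

*satisfies $g^*_{\mathbf t}=e^{i\theta_{\mathbf t}}f^*_{\mathbf t}$ for some $\theta_{\mathbf t}\in\mathbb R$.*

This too extends to countably many directions at once. The number three cannot be lowered. If $\delta_{\mathbf a}$ and $\delta_{\mathbf b}$ are the indicators of two distinct pixels, then $\delta_{\mathbf a}+2\delta_{\mathbf b}$ and $2\delta_{\mathbf a}+\delta_{\mathbf b}$ have the same pattern under every phase mask.

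## 5. REDUCTION WITHOUT A BEAM SPLITTER

For the random conical tilt and orthogonal tilt schemes, [7] takes the coded and uncoded patterns in two different directions. Under the Rytov approximation, with $n\ge3$ and the support condition (2), the uncoded pattern can in fact be discarded.

By the *edge* of $W$ we mean the pixels with $|n_1|=n-1$ or $|n_2|=n-1$. For $n\ge3$ the edge is disjoint from $\mathbb Z_n^2$.

**Theorem 5.1.** *A random phase mask almost surely has the following property, simultaneously for all $f,g\in O_n$ and all directions $\mathbf t$. If $f^*_{\mathbf t}$ and $g^*_{\mathbf t}$ vanish on the edge of $W$, as they always do under (2) when $n\geq 3$, then (5) alone implies $e^{i\kappa g^*_{\mathbf t}}=e^{i\kappa f^*_{\mathbf t}}$.*

For $n\ge3$ this contains Theorem 6.3 and Corollaries 6.2 and 6.4 of [7], for direction sets of any cardinality.

The proof, in Appendix B, compares extreme rows. This idea comes from the recursion of Hayes and Quatieri [10] for arrays with known boundary values; see also [13] on known backgrounds. Fienup [9] showed that known edges do not ensure uniqueness in general. Here the mask supplies the nondegeneracy that is needed.

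Under the Born approximation the two-direction statement [7, Theorem 7.3] needs a further hypothesis, as the following example shows.

**Example 5.2.** Let $n\ge3$, let $\mathbf t$ be the $z$-axis and $\mathbf t_0$ the $y$-axis, and take no translations. Define

$$
f(\pm1,0,0)=\pm1,\quad f(0,\pm1,0)=\pm1,\qquad g(\pm1,0,0)=\pm c,\quad g(0,\pm1,0)=\pm c',
$$

with all other values zero, where $c=\overline{\mu(1,0)\mu(-1,0)}$ and $c'=\overline{\mu(0,1)\mu(0,-1)}$.

Then $(\mu\odot g_{\mathbf t})(\mathbf n)=-\overline{(\mu\odot f_{\mathbf t})(-\mathbf n)}$, so the coded patterns in the direction $\mathbf t$ agree. Also $g_{\mathbf t_0}=cf_{\mathbf t_0}$, so the uncoded patterns in the direction $\mathbf t_0$ agree. The support of $f_{\mathbf t}$ is not contained in a line. Yet $c\ne c'$ almost surely, and then $g_{\mathbf t}$ is not a multiple of $f_{\mathbf t}$.

## 6. CONCLUSIONS AND DISCUSSION

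In the beam-splitter scheme, the uncoded pattern makes the problem finite and the mask only has to separate finitely many fixed arrays. One coded intensity does this. The frequency $0$ in (3) may be replaced by any fixed $\mathbf w_0$, since $\mu(\mathbf n)e^{-2\pi i\mathbf n\cdot\mathbf w_0}$ is again a random phase mask.

Like the theorems of [7], these are uniqueness results for exact data. The list of candidates can be exponentially long, and the proof gives neither an efficient algorithm nor a noise estimate. Unwrapping the phases of the recovered exit waves [7, Section 9] is a separate problem that follows the reduction, and we have not treated it.

## APPENDIX A. PROOF OF PROPOSITION 2.1 AND THEOREMS 3.1 AND 4.1

Call two arrays *equivalent* if they differ by a constant factor of modulus one. The conditions (3) depend only on the equivalence class of $v$.

**Step 1. The uncoded pattern leaves finitely many classes.** The map $j(\mathbf n)=n_1+pn_2$ is one-to-one on $W$, and $|j(\mathbf n)|\le M:=(p^2-1)/2$. To an array $v$ attach the polynomials

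$$
P_v(z)=\sum_{\mathbf n\in W}v(\mathbf n)z^{M+j(\mathbf n)},\qquad
Q_v(z)=\sum_{\mathbf n\in W}\overline{v(\mathbf n)}\,z^{M-j(\mathbf n)} .
$$

The coefficients of $P_v$ are the entries of $v$. For $z=e^{-2\pi is}$ with $s$ real,

$$
P_v(z)Q_v(z)=z^{2M}\,|\mathcal Fv(s,ps)|^2 .
$$

Hence $|\mathcal Fv|=|\mathcal Fu|$ implies $P_vQ_v=P_uQ_u$ on the unit circle, and so as polynomials. Since $P_uQ_u\ne0$, it has finitely many monic divisors, and $P_v$ is a scalar multiple of one of them. Parseval's identity gives $\sum|v|^2=\sum|u|^2$, which fixes the modulus of the scalar.

The arrays with $|\mathcal Fv|=|\mathcal Fu|$ thus form finitely many classes, determined by $u$ alone. It remains to show that one *fixed* array $v$, not equivalent to $u$, almost surely violates the second condition in (3). For such a $v$ put

$$
H(\mathbf m,\mathbf n)=v(\mathbf m)\overline{v(\mathbf n)}-u(\mathbf m)\overline{u(\mathbf n)} .
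$$

**Step 2. Some off-diagonal entry of $H$ is nonzero.** Suppose not, and take three distinct pixels $\mathbf a,\mathbf b,\mathbf c$ where $u\neq0$. For each pair of them, the product of the values of $|v|$ equals the product of the values of $|u|$. Hence

$$
|v(\mathbf a)|^2=\frac{|v(\mathbf a)v(\mathbf b)|\,|v(\mathbf a)v(\mathbf c)|}{|v(\mathbf b)v(\mathbf c)|}=|u(\mathbf a)|^2 .
$$

Write $v(\mathbf a)=e^{i\theta}u(\mathbf a)$. Then $H(\mathbf n,\mathbf a)=0$ gives $v(\mathbf n)=e^{i\theta}u(\mathbf n)$ for every $\mathbf n\ne\mathbf a$. So $v$ is equivalent to $u$, a contradiction.

**Step 3. The mask detects this entry.** Let $H(\mathbf k,\mathbf l)\ne0$ with $\mathbf k\ne\mathbf l$. Since $H$ is Hermitian and $|\mu(\mathbf k)|=1$,

$$
\Delta:=|\mathcal F(\mu\odot v)(0)|^2-|\mathcal F(\mu\odot u)(0)|^2
=\sum_{\mathbf m,\mathbf n}H(\mathbf m,\mathbf n)\mu(\mathbf m)\overline{\mu(\mathbf n)}
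=2\operatorname{Re}\big(\mu(\mathbf k)L\big)+R,
$$

where $L=\sum_{\mathbf n\ne\mathbf k}H(\mathbf k,\mathbf n)\overline{\mu(\mathbf n)}$, the remainder $R$ is real, and neither $L$ nor $R$ involves $\mu(\mathbf k)$.

If all mask entries except $\mu(\mathbf l)$ are fixed, $L$ vanishes for at most one value of $\mu(\mathbf l)$. The entries are independent and have no atoms, so $L\ne0$ almost surely by Fubini's theorem.

If all entries except $\mu(\mathbf k)$ are fixed and $L\ne0$, the equation $\Delta=0$ confines $\mu(\mathbf k)$ to a line, which meets the unit circle in at most two points. By Fubini's theorem again, $\Delta\ne0$ almost surely. This proves Proposition 2.1. $\square$

**Proof of Theorem 3.1.** The array $u=e^{i\kappa f^*_{\mathbf t}}$ has $p^2\ge9$ nonzero entries. By Proposition 2.1, almost surely (4) and (5) imply $e^{i\kappa g^*_{\mathbf t}}=e^{i\theta}e^{i\kappa f^*_{\mathbf t}}$. Evaluating at a pixel where both projections vanish gives $e^{i\theta}=1$. $\square$

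**Proof of Theorem 4.1.** Apply Proposition 2.1 to $u=f^*_{\mathbf t}$. $\square$

## APPENDIX B. PROOF OF THEOREM 5.1

Put $r=n-1$ and identify an array $a$ with the Laurent polynomial $\sum_{\mathbf n}a(\mathbf n)x^{n_1}y^{n_2}$. For a Laurent polynomial $A$, let $\widetilde A$ be obtained by conjugating the coefficients and inverting the variables. Thus $\widetilde A=\overline A$ when $|x|=|y|=1$.

The top and bottom rows of the mask give

$$
T(x)=\sum_{|k|\le r}\mu(k,r)x^k,\qquad S(x)=\sum_{|k|\le r}\mu(k,-r)x^k .
$$

The polynomials $x^rT$ and $x^r\widetilde S$ have degree $2r$, and they are almost surely coprime. To see this, fix all mask entries except $\mu(0,-r)$. This fixes the roots of $x^rT$, which are nonzero, and $\widetilde S$ vanishes at a given root for at most one value of $\mu(0,-r)$.

Now fix any mask for which the two polynomials are coprime. This condition involves neither the objects nor the direction. The waves $u=e^{i\kappa f^*_{\mathbf t}}$ and $v=e^{i\kappa g^*_{\mathbf t}}$ equal $1$ on the edge of $W$. Let $A$ and $B$ be the Laurent polynomials of $\mu\odot(v-u)$ and $\mu\odot(v+u)$. On $|x|=|y|=1$, the sum $A\widetilde B+\widetilde AB$ is twice the difference of the two coded patterns. So (5) gives the identity

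$$
A\widetilde B=-\widetilde AB .
\tag{6}
$$

Suppose $A\ne0$, and let $A_+(x)$ and $A_-(x)$ be the coefficients of the highest and lowest powers of $y$ that occur in $A$. The corresponding coefficients of $B$ are $2T$ and $2S$. Comparing the leading coefficients in $y$ in (6) and multiplying by $x^{2r}/2$, we obtain the polynomial identity

$$
(x^rA_+)(x^r\widetilde S)=-(x^r\widetilde{A_-})(x^rT).
$$

By coprimality, $x^rT$ divides the nonzero polynomial $x^rA_+$. But $v-u$ vanishes on the column $n_1=r$, so $x^rA_+$ has degree less than $2r=\deg(x^rT)$. This contradiction shows that $A=0$, that is, $v=u$. $\square$
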